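# Attaining the power envelope for subset inference in linear instrumental variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much power a size correct test of one structural parameter can have in the homoscedastic normal linear instrumental variables model with several endogenous regressors. We construct a test that is size correct in finite samples and compare it with the power envelope of all size correct rotation invariant tests. At level α, its power falls short of the envelope by at most a constant times $\log\log(1/\alpha)/\sqrt{\log(1/\alpha)}$ as α tends to zero. The bound is uniform over the alternative, the number of instruments and the identification strength of every parameter. No invariant test improves on it by more than the iterated logarithm. At a fixed level, the test attains the two-sided envelope whenever the smallest concentration parameter grows faster than the square root of the number of instruments. With one endogenous regressor, Moreira's conditional likelihood ratio test obeys the same uniform bound. With two or more, the largest shortfall of the subset likelihood ratio test equals one at every level.

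## 1 Introduction

Optimal testing is well understood in the linear instrumental variables (IV) model with one endogenous regressor. Andrews et al. (2006) derive a power envelope for invariant tests and find numerically that the conditional likelihood ratio (LR) test of Moreira (2003) lies close to it. Andrews and Stock (2007) extend the analysis to many weak instruments, and Andrews et al. (2019) locate designs in which a gap remains.

Less is known for a test of one coefficient among several. Guggenberger et al. (2012) prove that the subset Anderson–Rubin (AR) test is size correct. Kleibergen (2015, 2021) equips the subset LR statistic with Moreira's critical values. That test inherits the optimality of Moreira's test when the number of instruments is fixed and the remaining coefficients are strongly identified. Kleibergen leaves open what optimality can be achieved for an arbitrary identification strength of those coefficients, since the Neyman–Pearson construction used for one regressor is then unavailable.

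We address this question by comparing tests with the envelope of all size correct invariant tests, similar or not. The difference between the envelope and the power of a test is its *shortcoming*. We propose a subset divergence test and prove four results.

1. The test is size correct in finite samples, for every level and all numbers of instruments and endogenous regressors (Theorem 2).
2. Its shortcoming tends to zero with the level, uniformly over all parameter values and numbers of instruments. The rate is the best possible up to an iterated logarithm (Theorem 5).
3. At a fixed level it attains the two-sided envelope under strong, many and many weak instrument sequences, provided that the smallest concentration parameter outgrows the square root of the number of instruments (Theorem 6).
4. The LR test has the second property when there is one endogenous regressor and loses it completely when there are more. Its power can be near zero where that of the divergence test is near one (Theorem 7).

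Two arguments drive these results. Size follows from the Gaussian isoperimetric inequality, applied to a hypersurface that divides the conditional sample space into halves of equal probability. The envelope follows from a pointwise bound on a likelihood ratio, which avoids both hypergeometric functions and the search for a least favorable distribution.

The criterion of a shortcoming that vanishes with the level is due to Oosterhoff (1969) and Kallenberg (1978), in the tradition of Hoeffding (1965). It is the uniformity in the number of instruments that makes it discriminating here. Our statistic is a nonlinear combination of the score statistic of Kleibergen (2002) and its complement in the AR statistic. I. Andrews (2016) studies linear combinations of the two. Our combination is closely related to the random effects and invariant likelihoods of Chamberlain and Imbens (2004), Moreira (2009) and Kolesár (2018).

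Among other subset procedures, Guggenberger et al. (2019) and Hoekstra and Windmeijer (2026) sharpen the AR critical values and compute numerical power bounds. Chaudhuri and Zivot (2011) and D. Andrews (2017) construct two-step tests aimed at efficiency under strong identification. Londschien and Bühlmann (2024) give a subset score test whose size result requires a technical condition or a growing number of instruments. For tests of the full parameter vector, Hillier (2009) and Londschien (2025) condition on all concentration eigenvalues, and the latter documents the cost of conditioning only on the smallest. Moreira et al. (2026) consider one regressor, a fixed number of instruments and general covariances, and show that the conditional LR test separates the hypotheses whenever any test can. None of these papers attains a subset power envelope uniformly.

Section 2 introduces the model and the envelopes. Section 3 constructs the test and Section 4 establishes its optimality. Section 5 treats the subset AR and LR tests, Section 6 discusses distant hypothesized values, and Section 7 concludes. Proofs are in the Appendix.

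We write $P_A$ for the projection on the columns of $A$, $A^+$ for the Moore–Penrose inverse, $\|A\|$ for the operator norm and $\log_+=\max(\log,0)$. Upper α quantiles are denoted by $z_\alpha$ and $\chi^2_{\nu,\alpha}$, and $\chi^2_\nu(\lambda)$ is a noncentral chi-square variable. $Q_1$ and $Q_d$ are independent chi-square variables with 1 and $d$ degrees of freedom. The letter $C$ denotes constants that depend only on the number of endogenous regressors. Throughout,
$$x=2\log(1/\alpha).$$

## 2 Subset statistics and power envelopes

The model is
$$y=X\beta+W\gamma+\varepsilon,\qquad X=Z\Pi_X+V_X,\qquad W=Z\Pi_W+V_W,$$
with a scalar β, $m-1\ge0$ further endogenous regressors $W$, and $k$ fixed instruments $Z$ of full column rank. We put $n=m+1$ and $d=k-m$, and assume $d\ge1$. As in Andrews et al. (2006) and the main analysis of Kleibergen (2015), the reduced form errors of $(y:X:W)$ are i.i.d. normal with a known positive definite covariance matrix Ω. We test $H_0:\beta=\beta_0$.

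The $k\times n$ sufficient statistic
$$Y=(Z'Z)^{-1/2}Z'(y:X:W)\Omega^{-1/2}$$
has independent normal entries with unit variance. Its mean $M$ annihilates $\Omega^{1/2}(1,-\beta,-\gamma')'$. As γ varies with $\beta=\beta_0$, these vectors span a hyperplane. Let $a$ be its unit normal and
$$\mathcal H=\{v:\ |v|=1,\ a'v=0\}.$$
Power functions are continuous in $M$, so we may pass to closures. The parameter space is then $\{M:\operatorname{rank}M\le m\}$, and $H_0$ states that $Mv=0$ for some $v\in\mathcal H$.

Let $A=Y'Y$ have roots $\mu_1\le\dots\le\mu_n$, and let $\Lambda=M'M$ have roots $0=\kappa_1\le\kappa_2\le\dots\le\kappa_n$. The root $\kappa_2$ is the smallest concentration parameter.

For a unit vector $v$, choose $T$ such that $(v:T)$ is orthogonal, and put
$$\xi=Yv,\qquad \Theta=YT,\qquad B=\Theta'\Theta,\qquad \psi=B^{-1/2}\Theta'\xi .$$
The AR statistic, the score statistic and their difference are
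$$\mathrm{AR}(v)=v'Av,\qquad K(v)=\psi'\psi,\qquad J(v)=\mathrm{AR}(v)-K(v)=\frac1{v'A^{-1}v}.$$
In the basis $(v:T)$,
$$A=R'R,\qquad R=\begin{pmatrix}\sqrt{J(v)}&0\\ \psi&B^{1/2}\end{pmatrix}.\tag{1}$$
Given Θ, the statistics ψ and $J(v)$ are independent, with
$$\psi\sim N(B^{-1/2}\Theta'Mv,\ I_m),\qquad J(v)\sim\chi^2_d\big(|(I-P_\Theta)Mv|^2\big).\tag{2}$$

**Definition 1.** The subset AR test rejects when $\min_{\mathcal H}\mathrm{AR}(v)>\chi^2_{d+1,\alpha}$. The subset LR statistic is $\mathrm{LR}=\min_{\mathcal H}\mathrm{AR}(v)-\mu_1$. The subset LR test rejects when
$$p_{\mathrm{LR}}=\Pr\big[Q_1>\mathrm{LR}\,(1-Q_d/\mu_2)\ \big|\ A\big]<\alpha .\tag{3}$$

This is Kleibergen's test in p-value form. His reference variable is the positive root of $z^2-(Q_1+Q_d-r)z-rQ_1$, with conditioning statistic $r=\mu_2-\mathrm{LR}$. That root exceeds LR exactly on the event in (3). For $m=1$ the test is Moreira's.

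**Definition 2.** A test is *invariant* if it depends on the data only through $A$. It is *two-sided* if it is also unchanged when $Y$ is replaced by $Y(I-2vv')$ for any $v\in\mathcal H$. The envelope $\pi^*(M)$ is the supremum of the power at $M$ over invariant tests of level α. The envelope $\pi^{**}(M)\le\pi^*(M)$ is the supremum over two-sided tests of level α.

For $m=1$ these are the rotation and sign invariances of Andrews et al. (2006). The subset AR and LR tests are two-sided, as is the test proposed below. Averaging any level α test over rotations of the instruments gives an invariant one. Hence $\pi^*$ also bounds the power of every level α test averaged over those rotations.

## 3 Subset divergence statistic

For $\tau,j>0$ let
$$h_\tau(j)=\big[j-\tau-\tau\log(j/\tau)\big]1\{j>\tau\}.$$

**Definition 3.** The subset divergence statistic with threshold τ is
$$D_\tau=\min\Big\{\min_{v\in\mathcal H}\big[K(v)+h_\tau(J(v))\big],\ \ h_\tau(\mu_2)\Big\}.$$

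The first component profiles γ out of the score statistic, after adding a penalty for large values of $J$. The second caps the statistic by the evidence that the model is identified. By Lemma 1b, the first component equals
$$\min_{t>0}\Big\{\min_{v\in\mathcal H}v'(A+t^2A^{-1})v-2t+2h_\tau(t)\Big\}.$$
The inner minimum is an eigenvalue, so the computation involves a search over one scalar, whatever the dimension of γ.

### 3.1 Bounding distribution

**Theorem 1.** *Let $Mv_0=0$ with $v_0\in\mathcal H$, and evaluate Θ and $J_0=J(v_0)$ at $v_0$. For all $\tau>0$ and $r\ge0$, which may depend on $(\Theta,J_0)$,*
$$\Pr\big[D_\tau\le r+h_\tau(J_0)\mid\Theta,J_0\big]\ \ge\ \Pr[Q_1\le r].$$

**Proof.** See the Appendix. ∎

Profiling thus removes all $m-1$ degrees of freedom that belong to γ, however weakly γ is identified.

Let $c(\tau)$ be the upper α quantile of $Q_1+h_\tau(Q_d)$. For any fixed τ, the test that rejects when $D_\tau>c(\tau)$ is size correct. At the 5% level, $c(\tau)$ lies between 3.84 and 5.14 for every $d$ and every $\tau\ge d$, by Lemma 1d.

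### 3.2 Conditional critical values

Efficiency at a fixed level requires a threshold that rises with the strength of identification. The natural measure of that strength is the smallest root of $B$ at $v_0$, which is unobserved. We bound it from above by $\mu_2$ and, on the event that matters for size, from below by a statistic $\hat s$.

**Definition 4.** Let $\theta=2/(x+4)$ and
$$\tau(s)=d\max(1,s/d)^{\theta},\qquad \hat\tau=\tau(\mu_2),\qquad \hat s=\frac{\mu_1\mu_2}{(\sqrt{\hat\tau}+\sqrt x)^2}.$$
The *subset divergence test* rejects when $D_{\hat\tau}>c(\tau(\hat s))$. We write $\pi^D(M)$ for its power.

**Theorem 2.** *For all $m\ge1$, $k>m$ and $\alpha\in(0,1)$, $\pi^D(M)\le\alpha$ for every $M$ that satisfies $H_0$.*

**Proof.** See the Appendix. ∎

No Bonferroni correction is involved. Theorem 6 shows that the size equals α.

## 4 Power envelope

Put $\ell(j)=j-d-d\log(j/d)$ and
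$$\rho(v)=K(v)+\ell(J(v))=v'Av-d+d\log(d\,v'A^{-1}v),\qquad \rho_*=\min_{\mathcal H}\rho(v).$$
Replacing $A$ by $\Sigma=\Lambda+dI$ gives the population versions
$$\Delta(v)=v'\Lambda v+d\log\big[v'(I+\Lambda/d)^{-1}v\big],\qquad \Delta=\min_{\mathcal H}\Delta(v).\tag{4}$$
The first term of $\Delta(v)$ is the noncentrality of $\mathrm{AR}(v)$. The second is nonpositive and measures the cost of not knowing which combinations of the instruments are relevant.

### 4.1 A bound on the likelihood ratio

**Theorem 3.** *Let $v$ be a unit vector and $M_v=M(I-vv')$. For every nonnegative function ϕ of $A$,*
$$E_M\,\phi\ \le\ E_{M_v}\Big[3\sqrt{1+\rho(v)}\;e^{\rho(v)/2}\,\phi\Big].$$

**Proof.** See the Appendix. ∎

The mean $M_v$ satisfies $H_0$ when $v\in\mathcal H$. Every invariant test ϕ of level α therefore obeys
$$E_M\big[\phi\,1\{\rho(v)\le t\}\big]\le3\sqrt{1+t}\;e^{(t-x)/2},\qquad v\in\mathcal H,\ t\ge0.\tag{5}$$
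The right side involves neither $M$ nor $k$. A first consequence is that Δ acts as the noncentrality parameter of the testing problem, at every level.

**Theorem 4.** *For all $k>m$, all α and all $M$,*
$$\pi^*(M)\le C e^{-(\sqrt x-\sqrt\Delta)_+^2/C},\qquad 1-\pi^D(M)\le Ce^{-(\sqrt\Delta-\sqrt x)_+^2/C}.$$

**Proof.** See the Appendix. ∎

### 4.2 Arbitrary identification strength

Theorem 4 shows that power moves from near zero to near one over a window of bounded width in $\sqrt\Delta$. Our main result is that the divergence test also follows the envelope inside this window.

**Theorem 5.**

**a.** *For all $\alpha\in(0,1)$,*
$$\sup_{k>m}\ \sup_M\ \big[\pi^*(M)-\pi^D(M)\big]\ \le\ C\,\frac{\log(2+x)}{\sqrt x}.$$

**b.** *For every $k>m$ and every invariant test ϕ of level α,*
$$\sup_M\big[\pi^*(M)-E_M\phi\big]\ \ge\ \frac{\log2+o(1)}{\sqrt{2\pi x}},$$
*where $o(1)$ depends only on α and vanishes as $\alpha\to0$.*

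**Proof.** See the Appendix. ∎

Part a places no restriction on the concentration parameters. They may be zero, of the order of the critical value, or of widely different orders. The competing test may be tailored to the alternative at which it is evaluated.

### 4.3 Fixed level

Let $\Psi(\delta)=\Pr[\chi^2_1(\delta^2)>\chi^2_{1,\alpha}]$, with $\Psi(\infty)=1$.

**Theorem 6.** *Fix $m$ and α. Along any sequence of $(k,M,\mathcal H)$ with $\kappa_2/\sqrt k\to\infty$ and $\Delta\to\delta^2\in[0,\infty]$,*
$$\pi^D(M)\to\Psi(\delta)\qquad\text{and}\qquad \pi^{**}(M)\to\Psi(\delta).$$

**Proof.** See the Appendix. ∎

The number of instruments may stay bounded or diverge, and the concentration parameters may grow at different rates.

## 5 Shortcoming of the subset AR and LR tests

**Theorem 7.**

**a.** *For $m=1$, the bound of Theorem 5a also holds for Moreira's test.*

**b.** *Let $m\ge2$, fix α, $\delta\ge0$ and $0<\lambda_1<\lambda_2$, and let $k\to\infty$. Suppose that in some orthonormal basis*
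$$\Lambda=k\operatorname{diag}(0,\lambda_1,\lambda_2,\dots,\lambda_2),\qquad a=(a_1,0,a_3,0,\dots,0)',\qquad a_1=\frac{\delta}{\lambda_2}\sqrt{\frac{1+\lambda_2}{k}},$$
*with $a_3=\sqrt{1-a_1^2}$. Then $\pi^D(M)\to\Psi(\delta)$. The limiting power of the subset AR test is at most α, and that of the subset LR test is at most*
$$\Pr\Big[\chi^2_1(\delta^2)>\frac{\lambda_2(1+\lambda_1)}{\lambda_1(1+\lambda_2)}\,\chi^2_{1,\alpha}\Big].$$

**c.** *For every $m\ge2$ and every α, the supremum over $(k,M)$ of the shortcoming of the subset LR test equals one, relative to either envelope.*

**Proof.** See the Appendix. ∎

Part a is an analytical counterpart of the numerical finding of Andrews et al. (2006). Parts b and c show that the finding is special to one regressor.

The sequences in part b are of the type studied by Bekker (1994), and all parameters are consistently estimable along them. The subset LR test loses power because its critical value responds to the least informative direction, even when the hypothesis does not involve that direction. For $\alpha=0.05$, $\lambda_1=0.5$, $\lambda_2=10$ and $\delta=2.8$, the limiting power is 0.80 for the divergence test. The bound for the subset LR test is about 0.33.

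## 6 Testing at distant values

Kleibergen (2015) observes that at distant hypothesized values the subset AR and LR statistics become tests of the identification of the whole model. Weak identification of one coefficient then lowers their power for all coefficients. The envelope shows which part of this effect is unavoidable.

**Corollary 1.** *Let $\bar\Delta=\kappa_2-d\log(1+\kappa_2/d)$. For every tested coefficient and every hypothesized value, $\Delta\le\bar\Delta$ and*
$$\pi^*(M)\le C\exp\big(-(\sqrt x-\sqrt{\bar\Delta})_+^2/C\big).$$

**Proof.** Apply Lemma 2b to Σ in place of $A$, and use Theorem 4. ∎

The smallest concentration parameter thus imposes a ceiling on power that is common to all coefficients and all invariant tests. Below the ceiling it need not matter. In Theorem 7b the limit of the two-sided envelope does not depend on $\lambda_1$, so the dependence of the subset LR test on $\lambda_1$ is avoidable.

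## 7 Conclusions

The power available for a test of one structural parameter is governed by the scalar Δ in (4). The subset divergence test is size correct in finite samples. It attains the envelope uniformly as the level tends to zero, and it attains the two-sided envelope at a fixed level when $\kappa_2/\sqrt k$ is large. With more than one endogenous regressor, the subset LR test has neither property uniformly in the number of instruments.

The results concern the normal model with a known covariance matrix. The constants depend on $m$ and we have not evaluated them. At a fixed level and under weak identification, we therefore do not claim that the divergence test dominates the subset LR test.

## Appendix

**Lemma 1.**

**a.** *$h_\tau(j)=\int_\tau^\infty\log_+(j/t)\,dt$. It is nonincreasing in τ, and convex and nondecreasing in $j$.*

**b.** *$h_\tau(j)\le(j-t)^2/j+2h_\tau(t)$ for all $t>0$, with equality at $t=\sqrt{j\min(j,\tau)}$.*

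**c.** *For $j\ge\tau$, $(j-\tau)^2/(2j)\le h_\tau(j)\le(j-\tau)^2/j$ and $h_\tau(j)\ge(\sqrt j-\sqrt\tau)^2$.*

**d.** *$c(\tau)$ is nonincreasing, and it tends to $\chi^2_{1,\alpha}$ when $(\tau-d)/\sqrt d\to\infty$. The value $c(d)$ is at most the upper α quantile of an equal mixture of $\chi^2_1$ and $\chi^2_2$. In particular $c(d)\le x$.*

**Proof.** Part a is direct. The right side in b is convex in $t$, and its derivative $2(1-\tau/t)_+-2(1-t/j)$ vanishes at the stated point. Substitution gives the equality.

The first inequality in c follows from
$$h_\tau(j)=(j-\tau)^2\int_0^1\frac{s\,ds}{\tau+s(j-\tau)}.\tag{6}$$
The other two follow from b with $t=\tau$ and $t=\sqrt{j\tau}$.

The first two claims in d follow from a and Chebyshev's inequality. Given $Q_d>d$, the density of $w=\sqrt{h_d(Q_d)}$ is proportional to $e^{-w^2/2}\sqrt{h_d(j)}/(j-d)$, where $h_d(j)=w^2$. The last factor is decreasing by (6), so $w^2$ is stochastically smaller than $\chi^2_1$. Finally, $\Pr[Q_d>d]\le\frac12$ and $\chi^2_{2,\alpha}=x$. ∎

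**Lemma 2.** *The following hold for every positive definite $A$.*

**a.** *$K(v)+h_{\hat\tau}(J(v))\ge(1-2\theta)[\rho(v)-\ell(\mu_1)]$ for every unit vector $v$. In particular, $h_{\hat\tau}(\mu_2)\ge(1-2\theta)[\ell(\mu_2)-\ell(\mu_1)]$.*

**b.** *$\rho_*\le\ell(\mu_1)+\ell(\mu_2)$.*

**c.** *The divergence test rejects whenever $\rho_*>x+4+2\ell(\mu_1)$.*

**Proof. a.** Write $J=J(v)$ and note that $J\ge\mu_1$. If $J\le d$ or $\mu_2\le d$, then $h_{\hat\tau}(J)=h_d(J)\ge\ell(J)-\ell(\mu_1)$. The claim follows because its left side is nonnegative.

Otherwise put
$$\mu=\max(\mu_1,d),\qquad \bar J=\max(J,\mu_2),\qquad p=\log(\bar J/d),\qquad w=\log(J/\mu)\in[0,p].$$
We have $\mathrm{AR}(v)\ge\mu+\bar J(1-\mu/J)$. For $\bar J=J$ this says that $K(v)\ge0$. For $\bar J=\mu_2$ it holds because $(A-\mu I)(A-\mu_2I)A^{-1}$ is positive semidefinite. By concavity of $1-e^{-w}$ and the inequality $(e^p-1)/p\ge e^{p/2}$,
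$$\rho(v)-\ell(\mu)=\mathrm{AR}(v)-\mu-dw\ \ge\ d\big[e^p(1-e^{-w})-w\big]\ \ge\ dw(e^{p/2}-1).$$
Since $2\theta<1$, convexity gives $\hat\tau-d\le d(e^{\theta p}-1)\le2\theta d(e^{p/2}-1)$. By Lemma 1a,
$$h_d(J)-h_{\hat\tau}(J)\le(\hat\tau-d)w+\ell(\mu)\le2\theta[\rho(v)-\ell(\mu)]+\ell(\mu).$$
The claim follows from $\ell(\mu)\le\ell(\mu_1)$. For its second part, take $v$ to be an eigenvector for $\mu_2$.

**b.** The plane spanned by the first two eigenvectors contains some $v\in\mathcal H$. Let $s$ be the value of the quadratic form $A$ at a unit vector in that plane orthogonal to $v$. Then $\mathrm{AR}(v)+s=\mu_1+\mu_2$ and $J(v)s=\mu_1\mu_2$. Hence $\rho(v)=\ell(\mu_1)+\ell(\mu_2)-\ell(s)$, and $\ell(s)\ge0$.

**c.** Parts a and b give $D_{\hat\tau}\ge(1-2\theta)[\rho_*-2\ell(\mu_1)]$. Here $1-2\theta=x/(x+4)$, and the critical value is at most $x$. ∎

Call a nonnegative random variable ζ *light* if $\Pr[\zeta>t]\le Ce^{-t/C}$ for all $t\ge0$, uniformly in $k$ and $M$.

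**Lemma 3.** *There are a light $\zeta\ge1$, a random vector $G$ and nonrandom vectors $g_v$, continuous in $v$, with the following properties. The vector $G$ has at most $2n^2$ coordinates, which are independent with densities bounded by one. Moreover $|G|^2\le\zeta$ and $\ell(\mu_1)\le\zeta$. For all vectors $b,b_1$ and all unit vectors $v$,*
$$|b'(A-\Sigma)b_1|\le\sqrt\zeta\,\big(|\Sigma^{1/2}b||b_1|+|b||\Sigma^{1/2}b_1|\big)+\zeta|b||b_1|,\tag{7}$$
$$|\rho(v)-\Delta(v)-g_v'G|\le\zeta,\qquad 2\Delta(v)-C\le|g_v|^2\le8\Delta(v),\tag{8}$$
$$\big|\sqrt{\rho(v)}-\sqrt{\Delta(v)}\big|\le4\sqrt\zeta,\tag{9}$$
$$\tfrac12v'\Lambda^2\Sigma^{-1}v\le\Delta(v)\le v'\Lambda^2\Sigma^{-1}v.\tag{10}$$

**Proof.** *Chi densities.* Let $f_\nu$ be the density of $\chi_\nu$. Then
$$\frac{e^{-1/6}}{\sqrt\pi}\le f_\nu(\sqrt\nu)\le\frac1{\sqrt\pi},\qquad \sup f_\nu\le1.\tag{11}$$
The first claim is Stirling's formula. The second is clear for $\nu=1$. For higher degrees, $f_{\nu+1}(r)=rf_\nu(r)/E\chi_\nu$ has its mode at $\sqrt\nu$, and $E\chi_\nu\ge\sqrt{2\nu/\pi}$.

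*Representation.* Rotating the rows of $Y$ gives
$$A=(\Lambda^{1/2}+G_1)'(\Lambda^{1/2}+G_1)+A_0,$$
where $G_1$ is an $n\times n$ standard normal matrix and $A_0$ is an independent standard Wishart matrix with $d-1$ degrees of freedom.

If $d>n$, the Bartlett decomposition gives $A_0=(\sqrt dI+G_2)'(\sqrt dI+G_2)$. Here $G_2$ is upper triangular with independent entries. They are standard normal above the diagonal and distributed as $\chi_{d-i}-\sqrt d$ in position $(i,i)$. If $d\le n$, put $G_2=0$.

Let $G$ collect the random entries of $G_1$ and $G_2$. Then $|G|^2$ is light, and the densities are bounded by (11). In both cases
$$A-\Sigma=S+S'+S_0,\qquad S=\Lambda^{1/2}G_1+\sqrt d\,G_2,$$
where $\|\Sigma^{-1/2}S\|^2$ and $\|S_0\|$ are bounded by a light $\zeta_0\ge1$. This proves (7) with $\zeta_0$ in place of ζ.

*Linear term.* Put
$$w=\Sigma^{-1}v,\qquad j=1/v'w\ge d,\qquad \bar K=v'\Sigma v-j,\qquad \Gamma=vv'-dj\,ww'.$$
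Then $\Delta(v)=\bar K+h_d(j)$ and $v'\Lambda^2\Sigma^{-1}v=\bar K+(j-d)^2/j$, so Lemma 1c gives (10). Direct multiplication gives
$$\operatorname{tr}(\Gamma\Sigma\Gamma)=\bar K+(j-d)^2/j+d^2j|w-v/j|^2.$$
The last term is at most $j^2(w-v/j)'\Sigma(w-v/j)=\bar K$. By Lemma 1c,
$$\Delta(v)\le\operatorname{tr}(\Gamma\Sigma\Gamma)\le2\Delta(v).$$
Define $g_v$ by $g_v'G=2\operatorname{tr}(\Gamma S)$. Then
$$|g_v|^2=4\operatorname{tr}(\Gamma\Lambda\Gamma)+4d\,1\{d>n\}\sum_{i\le l}\Gamma_{il}^2.$$
Since $dj|w|^2\le1$, we have $\operatorname{tr}\Gamma^2\le2$, which yields the bounds on $|g_v|^2$ in (8). For the same reason $|\operatorname{tr}(\Gamma S_0)|\le2\zeta_0$.

*Remainder.* Let $U=\Sigma^{-1/2}(A-\Sigma)\Sigma^{-1/2}$. By (7), $\|U\|\le2\sqrt{\zeta_0/d}+\zeta_0/d$. The smallest root of Σ is $d$, so $|\mu_1/d-1|\le\|U\|$. With the unit vector $b=\sqrt j\,\Sigma^{-1/2}v$,
$$r(v):=\rho(v)-\Delta(v)-\operatorname{tr}\big(\Gamma(A-\Sigma)\big)=d\big[\log b'(I+U)^{-1}b+b'Ub\big].$$
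This is nonnegative by Jensen's inequality.

If $d\ge36\zeta_0$, then $\|U\|\le3\sqrt{\zeta_0/d}\le\frac12$. Using $\log t\le t-1$, both $r(v)$ and $\ell(\mu_1)$ are at most $2d\|U\|^2\le18\zeta_0$.

If $d<36\zeta_0$, then $d\|U\|\le13\zeta_0$. Also (7) gives $A\succeq\frac12\Sigma-3\zeta_0I$, and hence $(I+U)^{-1}\preceq(2+6\zeta_0/\mu_1)I$. Both $r(v)$ and $\ell(\mu_1)$ are then at most $C\zeta_0+d\log_+(d/\mu_1)$.

To bound the last term, note that $1/\mu_1\le n\max_i1/J(e_i)$ for the coordinate vectors $e_i$. By (2), each $J(e_i)$ is stochastically at least $Q_d$. The Chernoff bound $\Pr[Q_d\le dt]\le(et)^{d/2}$ gives
$$\Pr\big[d\log(d/J(e_i))>d+t\big]\le e^{-t/2}.$$
Thus $d\log_+(d/\mu_1)$ is at most $Cd$ plus a light variable, and $d<36\zeta_0$ in the present case.

Taking ζ to be the sum of the light bounds proves (8) and $\ell(\mu_1)\le\zeta$. Finally, (8) gives $|\rho(v)-\Delta(v)|\le\sqrt{8\Delta(v)\zeta}+\zeta$, which implies (9). ∎

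In Lemma 4 and the proof of Theorem 6 we consider sequences with $\kappa_2/\sqrt k\to\infty$. Put $\sigma^2=\kappa_2+d$ and $\eta=\sigma/\kappa_2\to0$. Let $u$ be a unit vector with $Mu=0$, and write $v_\perp=v-(u'v)u$. If $\Delta(v)=O(1)$, then (10) gives
$$|v_\perp|=O(\eta),\qquad |\Sigma^{1/2}v_\perp|=O(\eta\sigma),\qquad |Mv|^2=O(1+d/\kappa_2).\tag{12}$$

**Lemma 4.** *Fix α. Let $\kappa_2/\sqrt k\to\infty$, and let $v\in\mathcal H$ satisfy $\limsup\Delta(v)\le\delta^2<\infty$. Put $M^\pm=M_v\pm Mvv'$, so that $M^+=M$ and $M^-=M(I-2vv')$. All invariant tests of level α satisfy*
$$\limsup\tfrac12\big(E_{M^+}\phi+E_{M^-}\phi\big)\le\Psi(\delta).$$

**Proof.** Use the decomposition (1) at $v$. The matrix Θ has the same law under $M_v$, $M^+$ and $M^-$.

The smallest root of $\Sigma_T=T'\Sigma T$ is at least $\kappa_2(u'v)^2+d\sim\sigma^2$. By (7), $\Sigma_T^{-1/2}B\Sigma_T^{-1/2}\to_pI$. Also $\Theta'Mv=T'\Sigma v+O_p(|Mv|)$, and $|Mv|/\sigma\to0$ by (12). Under $M^\pm$, the conditional mean of ψ is therefore $\pm b(B)+o_p(1)$, where $b(B)=B^{-1/2}T'\Sigma v$. By the Schur complement formula,
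$$|b(B)|^2=(1+o_p(1))\big[v'\Sigma v-1/v'\Sigma^{-1}v\big]\le\delta^2+o_p(1).$$
Shortening $b(B)$ to length δ where necessary changes it by $o_p(1)$.

Next consider the noncentrality $\lambda=|(I-P_\Theta)Mv|^2$ of $J(v)$. We may pass to a subsequence on which $d$ is bounded or diverges. If $d\to\infty$, then $\lambda\le|Mv|^2=o(\sqrt d)$ by (12). If $d$ is bounded, note that $Mv=MTb_1$ for $b_1=-T'u/u'v=O(\eta)$, so $\lambda\le|Mv-\Theta b_1|^2=o_p(1)$. In both cases $\lambda=o_p(\sqrt d)$.

The likelihood ratio of $\chi^2_d(\lambda)$ to $\chi^2_d$ has second moment $Ee^{\lambda\omega_1}\le e^{\lambda^2/(2d)}$, where ω is uniform on the unit sphere of $\mathbb R^d$. Up to $o(1)$ in total variation, the law of $(B,J,\psi)$ under $M^\pm$ is thus the following: $(B,J)$ has its law under $M_v$, and ψ is conditionally $N(\pm b(B),I)$ with $|b(B)|\le\delta$.

Given $(B,J)$, the Neyman–Pearson lemma bounds the average power by that of the two-sided normal test with shift δ and the same conditional level. That power is concave and increasing in the level. Jensen's inequality completes the proof. ∎

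**Proof of Theorem 1.** Use (1) at $v_0$ and condition on $(\Theta,J_0)$, so that $\psi\sim N(0,I_m)$. Let $s_1$ be the smallest root of $B$.

*Case $s_1\le\tau$.* Choose the basis so that $B$ is diagonal with first entry $s_1$. On the two-dimensional space of vectors $v$ for which only the first two coordinates of $Rv$ can be nonzero, we have $|Rv|^2\le z|v|^2$. Here $z$ is the squared norm of the leading $2\times2$ block of $R$. Hence $\mu_2\le z$, where
$$z\ge\max(J_0,s_1),\qquad (z-J_0)(z-s_1)=\psi_1^2z.$$
If $z>\tau$, convexity gives
$$h_\tau(z)-h_\tau(J_0)\le(1-\tau/z)(z-J_0)\le(1-s_1/z)(z-J_0)=\psi_1^2.$$
If $z\le\tau$, then $h_\tau(z)=0$. In both cases $D_\tau\le h_\tau(\mu_2)\le\psi_1^2+h_\tau(J_0)$, as required.

*Case $s_1>\tau$.* We construct an odd continuous function of ψ such that the event in the theorem contains the ball of radius $\sqrt r$ around each of its zeros.

For $\psi\in\mathbb R^m$, the function $\lambda[1+\psi'(B-\lambda I)^{-1}\psi]$ is continuous and strictly increasing on $[0,\tau]$. Let λ be the largest point of $(0,\tau]$ at which it is at most $J_0$. Then λ is a continuous and even function of ψ. Put
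$$p=-(B-\lambda I)^{-1}\psi,\qquad q=1-\psi'p\ge1,\qquad j=J_0/q,\qquad t=\sqrt{\lambda j},\qquad \tilde v=\binom{1}{B^{1/2}p}.$$
By construction $j\le J_0$, $\lambda=\min(j,\tau)$ and $|\tilde v|^2=q+\lambda|p|^2$.

The first coordinate of $a$ is zero, because $a'v_0=0$. Hence $F(\psi)=a'\tilde v$ is continuous and odd. At a zero ψ of $F$, the vector $v=\tilde v/|\tilde v|$ belongs to $\mathcal H$.

Keep this $v$ fixed and evaluate $R$ at the data point $\psi+\omega$. Then
$$R\tilde v=\binom{\sqrt{J_0}}{\lambda p+\omega},\qquad (R')^{-1}\tilde v=\binom{(q-\omega'p)/\sqrt{J_0}}{p}.$$
Because $t^2/J_0=\lambda/q$, the terms linear in ω cancel in
$$|R\tilde v|^2+t^2|(R')^{-1}\tilde v|^2=(j+\lambda)|\tilde v|^2+|\omega|^2+\frac\lambda q(\omega'p)^2\le\big(j+\lambda+|\omega|^2/q\big)|\tilde v|^2.$$
Divide by $|\tilde v|^2$ and subtract $2t$. Using $\lambda=t^2/j$ and $q\ge1$,
$$K(v)+\frac{(J(v)-t)^2}{J(v)}\le|\omega|^2+\frac{(j-t)^2}{j}.$$
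Add $2h_\tau(t)$ to both sides. Apply the inequality of Lemma 1b on the left and its equality case on the right. This gives
$$K(v)+h_\tau(J(v))\le|\omega|^2+h_\tau(j)\le|\omega|^2+h_\tau(J_0).$$
Thus $D_\tau\le r+h_\tau(J_0)$ whenever the data point is within distance $\sqrt r$ of a zero of $F$.

The Gaussian isoperimetric inequality (Borell 1975; Sudakov and Tsirelson 1978) states that the closed $\sqrt r$-neighborhood of a set of standard normal probability at least $\frac12$ has probability at least $\Phi(\sqrt r)$. As $F$ is odd, this applies to both closed sets $\{F\ge0\}$ and $\{F\le0\}$. The intersection of the two neighborhoods therefore has probability at least $2\Phi(\sqrt r)-1=\Pr[Q_1\le r]$.

The closed ball of radius $\sqrt r$ around a point of that intersection meets both sets. Being connected, it contains a zero of $F$. ∎

**Proof of Theorem 2.** Let $s_1\le\dots\le s_m$ be the roots of $B$ at $v_0$, and put $\tau_0=\tau(s_1)$. Interlacing gives $\mu_{i+1}\ge s_i$, and (1) gives $\det A=J_0\det B$. Hence
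$$s_1\le\mu_2,\qquad \mu_1\mu_2\le J_0s_1.$$
Apply Theorem 1 with $r=c(\tau_0)-h_{\tau_0}(J_0)$ when this is nonnegative. Given Θ we have $J_0\sim\chi^2_d$, so the event
$$h_{\tau_0}(J_0)\le c(\tau_0)\quad\text{and}\quad D_{\tau_0}\le c(\tau_0)$$
has conditional probability at least $1-\alpha$.

We have $\tau_0\le\hat\tau$. On this event, Lemma 1c and 1d therefore give $\sqrt{J_0}\le\sqrt{\hat\tau}+\sqrt x$, so that $\hat s\le\mu_1\mu_2/J_0\le s_1$. By monotonicity in τ,
$$D_{\hat\tau}\le D_{\tau_0}\le c(\tau_0)\le c(\tau(\hat s)),$$
and the test does not reject. ∎

**Proof of Theorem 3.** Use (1) at $v$ and condition on Θ, whose law is the same under $M$ and $M_v$. Then ϕ is a function of $(\psi,\sqrt J)$.

A noncentral chi-square law is a mixture of central ones. By (2) and (11), the conditional density of $(\psi,\sqrt J)$ under $M$ is thus at most $(2\pi)^{-m/2}$. Under $M_v$ it equals
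$$(2\pi)^{-m/2}e^{-K/2}f_d(\sqrt J)=(2\pi)^{-m/2}f_d(\sqrt d)\sqrt{d/J}\;e^{-\rho(v)/2}.$$
Since $\rho(v)\ge\ell(J)/d\ge J/(2d)-1$, we have $J/d\le2(1+\rho(v))$. By (11), the ratio of the two densities is at most
$$\sqrt{2\pi}\,e^{1/6}\sqrt{1+\rho(v)}\,e^{\rho(v)/2},$$
and $\sqrt{2\pi}e^{1/6}<3$. ∎

**Proof of Theorem 4.** For the first bound we may assume $r=\sqrt x-\sqrt\Delta\ge1$. Let $v$ attain Δ, and put $t=(\sqrt x-r/2)^2\le x-\frac34r\sqrt x$. By (5) and (9), every invariant test of level α satisfies
$$E_M\phi\le\Pr[4\sqrt\zeta>r/2]+3\sqrt{1+x}\,e^{-3r\sqrt x/8}\le Ce^{-r^2/C},$$
where we used $1\le r\le\sqrt x$.

If the divergence test does not reject, Lemma 2c and (9) give
$$\sqrt\Delta-4\sqrt\zeta\le\sqrt{\rho_*}\le\sqrt x+2+\sqrt{2\zeta}.$$
The second bound follows because ζ is light. ∎

**Proof of Theorem 5. a.** It suffices to treat $x$ larger than a constant. Choose $L=C_0\log x\ge1$ such that $\mathcal G=\{\zeta\le L\}$ has probability at least $1-1/x$.

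*Step 1: the envelope.* On $\mathcal G$, (9) shows that $\rho(v)\le x$ implies $\Delta(v)\le4x$. Consider the points $(\Delta(v),g_v)$ with $v\in\mathcal H$ and $\Delta(v)\le4x$. They lie in a ball of radius $Cx$ in dimension at most $1+2n^2$. We can therefore select a nonrandom set $\mathcal N\subset\mathcal H$ of at most $x^C$ vectors whose points come within distance one of all of them.

If $\mathcal G$ occurs and $\rho_*\le t\le x-4L$, then (8) provides a $v\in\mathcal N$ with $\rho(v)\le t+4L$. Summing (5) over $\mathcal N$, every invariant test of level α satisfies
$$E_M\big[\phi\,1\{\mathcal G,\ \rho_*\le t\}\big]\le3x^C\sqrt{1+x}\;e^{(t+4L-x)/2}.$$
This is at most $1/x$ for $t=x-C_1L$ with $C_1$ large enough. Hence
$$\pi^*(M)\le\Pr[\mathcal G,\ \rho_*>x-C_1L]+2/x.$$

*Step 2: the test.* By Lemma 2c, the divergence test rejects on $\mathcal G\cap\{\rho_*>x+6L\}$. Consequently
$$\pi^*(M)-\pi^D(M)\le\Pr[\mathcal G,\ x-C_1L<\rho_*\le x+6L]+2/x.\tag{13}$$

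*Step 3: the remaining probability.* If $\Delta<x/4$, the event in (13) is empty by (9). Otherwise, by (8), every $g_v$ with $v\in\mathcal H$ has a coordinate of absolute value at least $b=\sqrt x/C$.

The function $F(G)=\min_{\mathcal H}[\Delta(v)+g_v'G]$ is concave, and $|F(G)-\rho_*|\le L$ on $\mathcal G$. The event in (13) thus implies $t_0<F(G)\le t_0+w$, where $t_0=x-(C_1+1)L$ and $w=(C_1+8)L$.

At such a $G$, consider a minimizing $v$ and the largest coordinate of $g_v$. Moving the corresponding coordinate of $G$ by $w/b$ in the appropriate direction takes $G$ out of the convex set $\{F>t_0\}$.

Fix a coordinate, a direction and the values of the other coordinates. The section of the convex set is an interval, so the values that leave it under this move form a set of length at most $w/b$. The coordinates are independent with densities bounded by one. The probability in (13) is therefore at most $4n^2w/b\le C\log x/\sqrt x$.

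**b.** Fix $k$, $\alpha<\frac12$ and $v^\circ\in\mathcal H$. Put $\delta=z_\alpha$ and let $\kappa\to\infty$ in
$$\Lambda=\kappa(I-uu'),\qquad u=\sqrt{1-\delta^2/\kappa}\;v^\circ-\frac{\delta}{\sqrt\kappa}\,a.$$
Then $\Delta(v^\circ)\le v^{\circ\prime}\Lambda v^\circ=\delta^2$.

For $0<\epsilon<\alpha$, consider the test that rejects if $a'Av>z_{\alpha-\epsilon}\sqrt{a'Aa}$ for all $v\in\mathcal H$ with $v'v^\circ\ge0$ and $v'Av\le\chi^2_{k,\epsilon}$. At a null vector $v_0$ we have $a'Av_0/\sqrt{a'Aa}\sim N(0,1)$ and $v_0'Av_0\sim\chi^2_k$. The test therefore has level α.

Under $M$, the vectors $v$ in question satisfy $|Mv|=O_p(1)$ and hence $v=v^\circ+O_p(\kappa^{-1/2})$. Uniformly over them,
$$a'Av=\delta\sqrt\kappa+(Ma)'(Y-M)v^\circ+O_p(1),\qquad a'Aa/\kappa\to_p1.$$
Letting $\epsilon\to0$ gives $\liminf\pi^*(M)\ge\frac12$.

The envelope takes the same value at $M(I-2v^\circ v^{\circ\prime})$, by symmetry. Lemma 4 now shows that the maximal shortcoming of any invariant test is at least $\frac12-\Psi(z_\alpha)$. The claim follows from $z_{\alpha/2}-z_\alpha\sim\log2/\sqrt x$. ∎

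**Proof of Theorem 6.** For $\delta=\infty$ use Theorem 4. Let $\delta<\infty$. A two-sided test has equal power at $M^+$ and $M^-$, so Lemma 4 gives $\limsup\pi^{**}\le\Psi(\delta)$. As $\pi^D\le\pi^{**}$ by Theorem 2, it remains to show that $\liminf\pi^D\ge\Psi(\delta)$.

*Critical value and cap.* Applying (7) on the orthogonal complement of $u$ gives $\sqrt{\mu_2}\ge\sigma-O_p(1)$. Since $\sigma-\sqrt d\ge1/(2\eta)$, we have $\sqrt{\mu_2}-\sqrt d\to_p\infty$. Hence both $\ell(\mu_2)$ and $\sqrt d\log(\mu_2/d)$ diverge. On the other hand $\ell(\mu_1)=O_p(1)$, which implies $\sqrt d\log(\mu_1/d)=O_p(1)$.

When $\mu_2\ge d$,
$$\hat s/d\ge(\mu_1/d)(\mu_2/d)^{1-\theta}\big(1+\sqrt{x/d}\big)^{-2}.$$
It follows that $(\tau(\hat s)-d)/\sqrt d\ge\theta\sqrt d\log(\hat s/d)\to_p\infty$. The critical value therefore tends to $\chi^2_{1,\alpha}$ in probability. By Lemma 2a, $h_{\hat\tau}(\mu_2)\to_p\infty$.

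Outside an event of vanishing probability, nonrejection thus provides a $v\in\mathcal H$ with $u'v\ge0$ and
$$K(v)\le\chi^2_{1,\alpha}+o_p(1),\qquad \rho(v)\le x+4+\ell(\mu_1).\tag{14}$$
The second inequality comes from Lemma 2a. Uniformly over the vectors that satisfy it, $J(v)-d=O_p(\sqrt d)$, and $\Delta(v)=O_p(1)$ by (9). So (12) holds for them in probability.

*Lower bound for $K(v)$.* Eventually $\Lambda^+a\ne0$, since otherwise $\mathcal H$ is orthogonal to $u$ and Δ diverges. Put
$$b=\frac{\Lambda^+a}{|\Sigma^{1/2}\Lambda^+a|},\qquad \tilde\delta=-\frac{a'u}{|\Sigma^{1/2}\Lambda^+a|}.$$
Then $b'u=0$, $b'\Sigma b=1$ and $|b|\le1/\sigma$. The vector $u+\tilde\delta\,\Sigma\Lambda^+b$ is orthogonal to $a$ and has length at least one. Normalizing it and using (10) gives $\Delta\le\tilde\delta^2$.

Write $J=J(v)$. By the Cauchy–Schwarz inequality,
$$K(v)=v'(A-JI)A^{-1}(A-JI)v\ge\frac{[b'(A-JI)v]^2}{b'Ab}.$$
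Because $a'v=0$, we have $b'\Lambda v=(u'v)\tilde\delta$, and so
$$b'(A-JI)v=(u'v)(\tilde\delta+b'Au)+b'(A-\Sigma)v_\perp+(d-J)b'v_\perp.$$
By (7) and (12), the last two terms are $O_p(\eta)$, while $u'v\to_p1$ and $b'Ab\to_p1$. The ratio $b'Au/\sqrt{b'Ab}$ is exactly standard normal, since $Yu$ is standard normal and independent of $Yb$.

Along any subsequence with $|\tilde\delta|\to\delta_1\in[\delta,\infty]$, the probability of (14) is therefore asymptotically at most $1-\Psi(\delta_1)\le1-\Psi(\delta)$. ∎

**Proof of Theorem 7. a.** For every real $t$, $\Pr[Q_1>t]\le e^{-t/2}$. Hence (3) gives
$$p_{\mathrm{LR}}\le e^{-\mathrm{LR}/2}(1-\mathrm{LR}/\mu_2)^{-d/2}.$$
For $m=1$ we have $\mathcal H=\{\pm v\}$, and the identities in the proof of Lemma 2b give $1-\mathrm{LR}/\mu_2=\mu_1/J(v)$. Thus
$$-2\log p_{\mathrm{LR}}\ge\rho_*-\ell(\mu_1).$$
Moreira's test therefore has the property stated in Lemma 2c. No other property of the divergence test was used in the proof of Theorem 5a.

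**b.** The vector $v^\circ=(a_3,0,-a_1,0,\dots,0)'$ lies in $\mathcal H$, and (10) gives $\Delta\le\delta^2+o(1)$. By (10) again, a minimizer of $\Delta(v)$ has $\sum_{i\ge2}v_i^2=O(1/k)$. For such vectors, expanding the logarithm in (4) gives
$$\Delta(v)=\sum_{i\ge2}v_i^2\frac{\kappa_i^2}{\kappa_i+d}+O(1/k).$$
The constraint $a'v=0$ forces $v_3^2=a_1^2(1+o(1))$. So $\Delta\to\delta^2$, and Theorem 6 applies.

The subset AR statistic is at most $\mathrm{AR}(v^\circ)\sim\chi^2_k(k\lambda_2a_1^2)$. The noncentrality is bounded, so the limiting power is at most α.

For the subset LR test, use (1) at the first coordinate vector. We have
$$\mu_1/k\to_p1,\qquad \mu_2/k\to_p1+\lambda_1,\qquad B/k\to_pI+\operatorname{diag}(\lambda_1,\lambda_2,\dots,\lambda_2).$$
An eigenvector of $A$ for $\mu_1$ is
$$\hat u=\binom{1}{-(B-\mu_1I)^{-1}B^{1/2}\psi},\qquad \psi\sim N(0,I_m).$$
It follows that $k(a'\hat u)^2\to_d(1+\lambda_2)\lambda_2^{-2}\chi^2_1(\delta^2)$.

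The vector $\hat u-(a'\hat u/a_3)e_3$ is orthogonal to $a$, and its length tends to one. Evaluating $A-\mu_1I$ at it gives
$$\mathrm{LR}\le(1+o_p(1))(a'\hat u)^2(A_{33}-\mu_1)\ \to_d\ \frac{1+\lambda_2}{\lambda_2}\chi^2_1(\delta^2).$$
The p-value (3) is nonincreasing in LR, and $1-Q_d/\mu_2\to_p\lambda_1/(1+\lambda_1)$. The stated bound follows.

**c.** In part b, first take δ large and then $\lambda_1$ small. Both envelopes are at least $\pi^D$. ∎
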